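# Regression on Functional Data with Sequential Measurements: Minimax Rates, and When Measurement Error Is Free

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression on $m$ curves or probability densities that are accessible only through noisy measurements, when the learner decides sequentially how to spend a total of $N$ measurements. The regression functional is Lipschitz and the covariates have local doubling dimension $d$. We determine the minimax prediction risk over all measurement protocols, up to logarithmic factors, for every $m$, $N$, $d$ and number of queries. For curves and one query we determine it up to constants.

At a given query, a *bounded* average number of measurements per covariate yields the error-free rate $m^{-2/(2+d)}$ if and only if $d>2$ for curves, and if and only if $d\ge p+2$ for Lipschitz densities on $[0,1]^p$. Every allocation fixed in advance needs polynomially many. The upper bounds for curves require no smoothness of the curves.

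## 1 INTRODUCTION

A functional covariate is rarely observed in full. We evaluate a curve at some points, with noise, or we draw a sample from a distribution. Reddi and Póczos [19] stressed that this differs from classical errors-in-variables regression, because the experimenter controls the error and can pay to reduce it. With $n$ measurements on each of $m$ covariates, their $k$-NN estimator has squared error of order $m^{-2/(2+d)}+n^{-2/3}$ for Lipschitz curves and $m^{-2/(2+d)}+n^{-2/(2+p)}$ for Lipschitz densities, up to logarithms. The first term is the optimal rate for perfectly observed covariates. They left lower bounds open.

Their observation raises a basic question: how many measurements does regression require when this control is used optimally? The bounds above pay for reconstructing every covariate. Yet a nearest neighbor estimate discards almost all of the training set, and a distant covariate can be recognized much more cheaply than it can be reconstructed.

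We answer the question for both applications in [19]. The table gives the order of the average number $N/m$ of measurements that yields risk $O(m^{-2/(2+d)})$ at a query. The last column is necessary and sufficient.

| Covariates | Used in [19] | Best fixed allocation | Best sequential protocol |
|---|---|---|---|
| Curves, $d>2$ | $m^{3/(2+d)}$ | $m^{2/(2+d)}\log m$ | $1$ |
| Curves, $d=2$ | $m^{3/4}$ | $m^{1/2}\log m$ | $\log^2m$ |
| Curves, $d<2$ | $m^{3/(2+d)}$ | $m^{2/(2+d)}\log m$ | $m^{(2-d)/(2+d)}\log m$ |
| Densities, $d\ge p+2$ | $m^{(p+2)/(2+d)}$ | polynomial in $m$ | $1$ |
| Densities, $d<p+2$ | $m^{(p+2)/(2+d)}$ | polynomial in $m$ | $m^{(p+2-d)/(2+d)}$, up to logarithms |

The gain extends to many queries. For curves with $d>2$, answering $Q\le m^{d/(2+d)}$ queries at the error-free rate takes $Q^{2/d}$ measurements per curve, up to logarithms in $Q$.

**Main Contributions:** (i) We give a sequential nearest neighbor estimator for a general measurement model. (ii) We prove lower bounds against all protocols, including those that revisit covariates, pool them, or use the responses. (iii) We give a choice of $k$ that adapts to $d$. (iv) We obtain the minimax rates for distribution and function regression, and the exact dimensions at which measurement error becomes free. (v) For curves, we show that the cost of detecting an $L_2$ distance $s$ by adaptive point evaluations has exact order $s^{-2}\log(1/s)$, with or without a Lipschitz assumption. The proofs of four lemmas are in the appendix.

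## 2 RELATED WORK

Kpotufe [12] showed that $k$-NN regression adapts to the local doubling dimension when covariates are exact. Póczos et al. [17] and Reddi and Póczos [19] treated estimated covariates. Later work covers kernel ridge regression on sampled distributions [20], contaminated curves on a manifold [16], and noisy proxies with unlabeled data [11]. Sharp sampling thresholds are known for mean functions [2] and functional linear models [23]. In these works the measurements are not allocated sequentially. Ramazanli [18] considers an adaptive search for a close training distribution. To our knowledge, minimax rates over measurement protocols were not known for either of our applications. With a fixed Gaussian error, rates are logarithmic even for scalar covariates [5].

Successive elimination has been used to compute nearest neighbors from sampled coordinates [1, 14]. The closest statistical results concern infinitely many bandit arms with scalar means. There, for the maximum of a population with tail exponent $d$, sequential sampling replaces the exponent $d+2$ by $\max(d,2)$ [4, 22]. Our threshold for curves arises from the same balance. Lee and Valiant [13] reduce adaptive protocols on many coins to the information gained per flip of one coin, and Lemma 2 follows their idea.

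Our test for curves combines Levin's multiscale allocation of work (see [6]) with early abandonment as in distilled sensing [7]. For densities we use classical tools: quadratic tests and random sign priors [8], moment matching [15], and the distance estimator of [9]. The cost of tolerance in $L_1$ testing is studied in [3, 10]. We prove the versions we need, since our lower bounds must be proportional to the *expected* number of measurements.

**Notation:** $B(P,r)$ is a closed ball, $\delta_P$ is a point mass, and $\mathcal S=\{4^{-j}:j\ge0\}$. The symbols $\lesssim$ and $\asymp$ hide constants independent of $m,N,Q$ and the scales. The symbol $\approx$ also hides powers of $\log N$. We assume $N\ge2$, and write $H^2(\mathbb P,\mathbb P')=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2$.

## 3 PRELIMINARIES

Let $(\mathcal P,\rho)$ be a pseudometric space of diameter at most 2. The training *units* $(P_i,Y_i)$, $1\le i\le m$, are i.i.d., with
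$$P_i\sim\mu,\qquad \mathbb E[Y_i\mid P_i]=f(P_i),\qquad \operatorname{Var}(Y_i\mid P_i)\le1 .$$
The functional $f$ is 1-Lipschitz and $|f|\le1$. The responses are observed at no cost.

To *measure* unit $i$, we choose an action $x$ and receive an outcome whose density is a known function of $(P_i,x)$. Each outcome uses fresh independent noise. A *protocol* takes at most $N$ measurements. Each choice of unit and action may depend on the responses, all previous outcomes and a random seed. The protocol then predicts $f$ at given queries, which are known exactly, as in [19].

**Definition 1.** *The measure $\mu$ has local doubling dimension at most $d$ at $P^*$ if $F(r)=\mu(B(P^*,r))$ satisfies $F(s)\le C_0(s/r)^dF(r)$ for all $0<r\le s$.*

This follows from the local condition of [19] on a ball around $P^*$, after dividing the constant by the mass of that ball. We fix $d>0$ and $C_0$. For the lower bounds, $C_0$ must exceed a constant depending on $d$ and the application.

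The minimax risk is
$$R(m,N,Q)=\sup_{|\mathcal Q|\le Q}\ \inf_{\text{protocols}}\ \sup_{\text{models}}\ \max_{P^*\in\mathcal Q}\mathbb E\big(\hat f(P^*)-f(P^*)\big)^2 ,$$
where the models satisfy Definition 1 at each query in $\mathcal Q$. We write $R_{\rm fix}(m,N)$ for the same quantity with $Q=1$ when the number of measurements of each unit must be chosen before any is taken. The actions may still be adaptive.

## 4 GENERAL FRAMEWORK FOR SEQUENTIAL MEASUREMENT

### 4.1 ESTIMATOR AND CONVERGENCE RATES

We find neighbors by passing each unit through tests of increasing resolution.

**Definition 2.** *Let $\varepsilon\in\mathcal S$, $0<r\le\varepsilon$ and $\eta=4^{-d-3}$. An $(r,\varepsilon)$-sieve has one test for each $s\in\mathcal S\cap[\varepsilon,1]$. Test $s$ uses exactly $c(s)$ fresh measurements of a unit $P$. For every query $P^*$:*

1. *If $\rho(P,P^*)\le r$, the unit passes all tests with probability at least $1/2$.*
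2. *If $\rho(P,P^*)>s$, it passes test $s$ with probability at most $\eta$. For $s=\varepsilon$, this probability is at most $\eta(r/\varepsilon)^d$.*

*The sieve is shareable if its actions do not depend on the query.*

> **Algorithm 1: Sequential $k$-NN**
> 1. Set $k=\varepsilon^{-2}$ and examine the units in order.
> 2. Apply the tests to the current unit from $s=1$ downward. Discard it at its first failure, and accept it if it passes them all.
> 3. After $k$ acceptances, return the mean of the accepted responses. Return 0 if units or measurements run out first.

For several queries, we run the algorithm for each of them and reuse any measurements already taken for the same unit and scale.

**Theorem 1.** *Suppose there is an $(r,\varepsilon)$-sieve, shareable if $Q>1$. There is a constant $C$ such that $R(m,N,Q)\lesssim\varepsilon^2$ whenever*
$$m\ge C\varepsilon^{-2}r^{-d},\qquad N\ge C\varepsilon^{-2}r^{-d}\sum_{s\in\mathcal S,\ s\ge\varepsilon}\min(1,Qs^d)\,c(s).\tag{1}$$

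*Proof.* First allow unlimited units and measurements, and fix a query. Write $s_j=4^{-j}$, $\varepsilon=s_J$ and $\rho=\rho(P,P^*)$. A random unit is accepted with probability $\gamma\ge F(r)/2$. Let $\gamma_j$ be the probability that it reaches test $s_j$. A unit with $s_i<\rho\le4s_i$, where $i<j$, does so with probability at most $\eta^{j-i}$. Therefore
$$\frac{\gamma_j}{\gamma}\le\frac2{F(r)}\sum_{i\le j}F(4s_i)\eta^{j-i}\lesssim(s_j/r)^d .$$
In the same way,
$$\mathbb E[\rho^2\mid\text{accepted}]\le\varepsilon^2+\frac{2(r/\varepsilon)^d}{F(r)}\sum_{i\le J}(4s_i)^2F(4s_i)\eta^{J+1-i}\lesssim\varepsilon^2 ,$$
because $4^{d+2}\eta<1$. The accepted units are i.i.d., so the mean squared error is at most $\mathbb E[\rho^2\mid\text{accepted}]+1/k\lesssim\varepsilon^2$.

Let $U_j$ count the units that reach test $s_j$. It is a sum of $k$ independent geometric variables of mean $\gamma_j/\gamma$. Thus
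$$\mathbb EU_j\lesssim\varepsilon^{-2}(s_j/r)^d,\qquad \operatorname{sd}(U_j)\le\varepsilon\,\mathbb EU_j.\tag{2}$$
By the inequalities of Minkowski and Chebyshev, any nonnegative combination of these counts, across scales and queries, exceeds twice its mean with probability at most $\varepsilon^2$.

Now restrict all runs to the first $m_0\asymp\varepsilon^{-2}r^{-d}$ units, with $m_0\ge2\mathbb EU_0$ for every query. A scale with $Qs_j^d>1$ costs at most $m_0c(s_j)$ measurements, by sharing. The remaining scales cost at most the sum of $c(s_j)U_j$ over those scales and all queries. Under (1), a given run is therefore interrupted with probability at most $2\varepsilon^2$. Its squared error on that event is at most 1. ∎

### 4.2 LOWER BOUNDS

A *strategy* measures one unit adaptively, using a random seed, and stops after a bounded number $T\ge0$ of measurements. Its transcript consists of the seed and the outcomes. For priors $\alpha,\beta$ on $\mathcal P$, let $H^2(\alpha,\beta)$ denote the squared Hellinger distance between the transcript laws. The probability of $\{T\ge1\}$ does not depend on the prior, and $H^2(\alpha,\beta)\le2\mathbb P(T\ge1)$.

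Let $H_n$ be the distance for the strategy truncated after $n$ measurements. Split the Hellinger integral at $\{T>n\}$ and use $\mathbb P_\beta(T>n)\le2\mathbb P_\alpha(T>n)+2H_n^2$. This gives
$$H^2(\alpha,\beta)\le3H_n^2(\alpha,\beta)+3\mathbb P_\alpha(T>n).\tag{3}$$

**Definition 3.** *For $t\ge8$, the prior $\alpha$ is $t$-confusable with $\beta$ if $H^2(\alpha,\beta)\le\mathbb E_\alpha T/t$ for every strategy.*

A strategy that separates $\alpha$ from $\beta$ must also spend measurements on every other prior that resembles $\alpha$.

**Lemma 1.** *If $\alpha$ is $t$-confusable with $\beta$ and $t'$-confusable with $\beta'$, where $t'\le t$, then every strategy satisfies $\mathbb E_{\beta'}T\ge t'H^2(\alpha,\beta)/288$.*

*Proof.* Put $G(u)=\mathbb E_\alpha\min(T,u)$. Inequality (3) with $n=\lceil t\rceil$ gives
$$H^2(\alpha,\beta)\le9G(t)/t\le9G(t')/t'.$$
Next take $n=\lfloor t'/4\rfloor\ge t'/8$ and $Z=\min(T,n)$. The triangle inequality in $L_2$ gives
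$$\big(\sqrt{\mathbb E_\alpha Z}-\sqrt{\mathbb E_{\beta'}Z}\big)^2\le nH_n^2(\alpha,\beta')\le\mathbb E_\alpha Z/4 .$$
Hence $\mathbb E_{\beta'}T\ge\mathbb E_\alpha Z/4\ge G(t')/32$. ∎

The next lemma reduces an arbitrary protocol to strategies. Fix $\mu$ and let $Y\in\{-1,1\}$. Write $\mathbb P_f$ for the law of the data when $\mathbb E[Y\mid P]=f(P)$. Under $\mathbb P_0$, the protocol acts on unit $i$ as a strategy $S_i$. Its seed comprises the protocol's seed, all responses, and the other covariates with their measurement noise.

**Lemma 2.** *Let $|f|\le1/2$ and $I_f(S)=\mathbb E_\mu\big[\mathbb E_\mu(f(P)\mid\text{transcript of }S)^2\big]$. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_f)\le\sum_iI_f(S_i)$.*

*Proof.* Let $\ell_i(P)$ be the product of the outcome densities for unit $i$, and let $M_i=\int f\ell_i\,d\mu\big/\int\ell_i\,d\mu$. The likelihood factors over units, so
$$d\mathbb P_f/d\mathbb P_0=\prod_i(1+Y_iM_i).$$
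Under $\mathbb P_0$, the variable $M_i$ is the posterior mean of $f(P_i)$ given the data. It is also the posterior mean given the transcript of $S_i$. Thus $\mathbb E_0Y_iM_i=\mathbb E_0Y_if(P_i)=0$ and $\mathbb E_0M_i^2=I_f(S_i)$. Apply $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. ∎

Call $\{P:s\le\rho(P,P^*)\le2s\}$ the *shell $s$* around $P^*$. Let $\mathcal C\subset\mathcal P$ contain a bi-Lipschitz image of $[0,1]^D$ for every $D$. We use two conditions, each required for all $P^*\in\mathcal C$ and all $s\in\mathcal S$ below a fixed constant.

- **(A)** $\delta_{P^*}$ is $t(s)$-confusable with a prior on shell $s$, where $t(s)$ is nonincreasing.
- **(B)** For each $r\in\mathcal S$ with $r\le s/4$, some prior $\alpha$ is $t(r,s)$-confusable both with a prior on shell $s$ and with a prior on shell $4s$. Either $\alpha=\delta_{P^*}$, or $\alpha$ is supported on $\{r/8\le\rho(P,P^*)\le r\}$.

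**Theorem 2.** *Assume (A). There is a constant $c>0$ with the following property. For every $Q$ and every $\varepsilon\in\mathcal S$ with $\varepsilon\le c$, there is a set $\mathcal A=\{\varepsilon,16\varepsilon,16^2\varepsilon,\dots,\sigma\}$ with $\sigma\asymp\max(\varepsilon,Q^{-1/d})$ such that $R(m,N,Q)\gtrsim\varepsilon^2$ in each of these cases:*

*(a) $\min(m,N)\le c\,\varepsilon^{-2-d}$.*

*(b) $N\le c\,\varepsilon^{-2-d}\sum_{s\in\mathcal A}(s/\sigma)^d\,t(4s)$.*

*(c) Condition (B) holds, and every $r\in\mathcal S$ with $r\le\varepsilon/4$ satisfies*
$$m\le c\,\varepsilon^{-2}r^{-d}\qquad\text{or}\qquad N\log N\le c\,\varepsilon^{-2}r^{-d}\max_{s\in\mathcal A}(s/\sigma)^d\,t(r,s).$$

*Moreover, $R_{\rm fix}(m,N)\gtrsim\varepsilon^2$ if $N\le c\,\varepsilon^{-2-d}t(\varepsilon)$.*

*Proof.* **The queries.** Choose an integer $D$ with $\vartheta=2^{-D/d}\le1/3$. Consider the $Q'=2^{Dl}$ points $\sum_{0\le i<l}\vartheta^i\omega_i$, with $\omega_i\in\{0,1/2\}^D$, and take their images in $\mathcal C$ as queries. Two queries whose digits first differ at position $i$ are at distance $\asymp\vartheta^i$.

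Fix a small constant $c_1$. Take $l$ maximal subject to $Q'\le Q$ and $c_1\vartheta^l\ge\varepsilon$. Let $\sigma$ be the largest number $16^i\varepsilon$ not exceeding $c_1\vartheta^l$. Then $\sigma$ has the stated order, $Q'\asymp\sigma^{-d}$, and the queries are $16\sigma$-separated. For $\sigma\le u\le2$, each query has $\asymp(u/\sigma)^d$ queries within distance $u$.

**The measure.** Around each query we place *blocks*. A block has a near prior $\alpha$ and a far prior $\beta$, each of the same weight $w$, together with some decoy priors.

The *core block* has $\alpha=\delta_{P^*}$ and $w=r_0^d$. Its far prior is the one given by (A) on shell $\varepsilon$. For each $s\in\mathcal A$ it has a decoy of weight $s^d$, given by (A) on shell $4s$. Except in case (c), we set $r_0=\varepsilon$ and use only this block.

In case (c), let $r_0$ be the largest $r\in\mathcal S$ with $r\le\varepsilon/4$ and $\min(m,N)\le c\,\varepsilon^{-2}r^{-d}$. There are $J\lesssim\log(N/c)$ scales $r\in\mathcal S\cap(r_0,\varepsilon/4]$, and each satisfies the second inequality in (c). For each of them, choose a maximizing $s$ and add a block from (B). It has weight $w=r^d$, its far prior on shell $s$, and one decoy of weight $s^d/J$ on shell $4s$.

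The mass around each query is $\asymp\sigma^d$ and lies within distance $8\sigma$ of it. Normalizing changes the weights by a bounded factor and gives a probability measure $\mu$. We claim that at each query
$$\mu(B(P^*,u))\asymp\mu(\{P^*\})+u^d,\qquad0<u\le2,\tag{4}$$
which implies Definition 1. The upper bound follows by summing geometric series of weights and counting queries. The lower bound comes from the atom for $u\le r_0$, from the near priors up to $8\varepsilon$, from the core decoys up to $16\sigma$, and from counting queries beyond that.

**The alternatives.** Define $g:[0,\infty)\to\mathbb R$ to equal $\varepsilon/4$ on $[0,\varepsilon/4]$. For each $s\in\mathcal A$, let it equal $-\varepsilon/4$ on $[s,2s]$ and zero on $[4s,8s]$. Let it vanish beyond $4\sigma$, and interpolate linearly in the gaps. For a query $P^*$, the functional $f=g(\rho(\cdot,P^*))$ is 1-Lipschitz and $f(P^*)=\varepsilon/4$. Moreover
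$$f\mu=\frac\varepsilon4\sum w(\alpha-\beta),\qquad\mu\ge\sum w(\alpha+\beta),$$
where the sums run over the blocks around $P^*$. Apply the Cauchy–Schwarz inequality to the transcript densities, and use $(x-y)^2/(x+y)\le2(\sqrt x-\sqrt y)^2$. For every strategy,
$$I_f(S)\le\frac{\varepsilon^2}8\sum wH^2(\alpha,\beta).\tag{5}$$

**The information bound.** Let $\bar K$ be the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_f)$ over the queries. If $T_i$ is the length of $S_i$, then
$$\sum_i\mathbb E_\mu T_i\le N,\qquad\sum_i\mathbb P(T_i\ge1)\le\min(m,N).$$
By Lemma 2 and (5), the core blocks contribute $\lesssim\varepsilon^2r_0^d\min(m,N)$ to the bound on $\bar K$.

There is a second way to bound a block's contribution. Let $V$ be the sum, over its decoys, of weight times confusability parameter. Lemma 1 gives $\mathbb E_\mu T\gtrsim\sum VH^2(\alpha,\beta)$, summed over all blocks around all queries. Any collection of blocks therefore contributes
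$$\lesssim\varepsilon^2\sigma^dN\max(w/V).$$

Use the first bound in case (a) and the second in case (b). In case (c), use the first for the core blocks and the second for the others. In all cases $\bar K\lesssim c\log(e/c)$.

For a fixed allocation, $\mathbb E_\alpha T_i=\mathbb E_\mu T_i$. So (5) and (A) give $\bar K\lesssim\varepsilon^{2+d}N/t(\varepsilon)\le c$ directly.

For small $c$, some query thus has $\mathrm{KL}(\mathbb P_0\|\mathbb P_f)\le1$. The two-point bound [21, Theorem 2.2] gives risk $\gtrsim\varepsilon^2$ at that query. ∎

### 4.3 SELECTION OF $k$

For one query, $k$ can be chosen without knowing $d$ or $C_0$. Run Algorithm 1 on fresh units with $\varepsilon=1,1/4,1/16,\dots$ until the resources run out. Return the last completed estimate, or 0 if there is none.

**Theorem 3.** *Suppose a single family of tests forms an $(\varepsilon/K,\varepsilon)$-sieve for dimension $\bar d$ and every $\varepsilon\in\mathcal S$, where $K$ is constant. For every $d\le\bar d$, this procedure has risk $\lesssim\varepsilon_*^2$ whenever $\varepsilon_*\in\mathcal S$ satisfies (1) with $Q=1$ and $r=\varepsilon_*/K$.*

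*Proof.* The record of passes and failures determines which stages finish. Given that record, the accepted units of a stage are i.i.d. with the law of a unit conditioned on acceptance. So stage $\varepsilon$ has conditional risk $\lesssim\varepsilon^2$.

For $\varepsilon\ge\varepsilon_*$, inequality (2) shows that the stages up to $\varepsilon$ use an expected fraction $\lesssim(\varepsilon_*/\varepsilon)^{2+d}$ of each resource. By Markov's inequality, this also bounds the probability that stage $\varepsilon$ is unfinished. The risk is therefore
$$\lesssim\varepsilon_*^2+\sum_{\varepsilon\in\mathcal S,\ \varepsilon\ge\varepsilon_*}\varepsilon^2(\varepsilon_*/\varepsilon)^{2+d}\lesssim\varepsilon_*^2.\qquad∎$$

## 5 APPLICATIONS

Each application requires an upper bound on the test costs $c$ and a lower bound on the confusability parameters $t$.

### 5.1 DISTRIBUTION REGRESSION

Let $\mathcal P$ be the 1-Lipschitz densities on $[0,1]^p$, with the $L_1$ distance. A measurement is one draw from the density. Put
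$$a=2+p/2,\qquad q=2+p .$$
Let $\mathcal C$ consist of the densities in $\mathcal P$ that equal 1 on $\Omega=\{x:x_1\le1/2\}$. Small combinations of disjoint mean-zero bumps outside $\Omega$ give the required images of cubes.

**Bound on $c$:**

**Lemma 3.** *For $s\in\mathcal S$ and $0<r\le s/128$, one can test $\rho(P,P^*)\le r$ against $\rho(P,P^*)>s$, with both errors at most $1/3$, using a number of draws of order*
$$\min\Big\{s^{-a}+(r/s^2)^q\log(e/s),\ \ s^{-q}/\log(e/s)\Big\}.$$

**Bound on $t$:**

**Lemma 4.** *Conditions (A) and (B) hold with*
$$t(s)\asymp\frac{s^{-a}}{\log(1/s)},\qquad t(r,s)\asymp\frac{s^{-a}+(r/s^2)^q}{\log^{2q+1}(1/s)} .$$

Both lemmas are proved in the appendix.

**Theorem 4.** *(Minimax Rates for Distribution Regression) Let $\varepsilon_*$ be the smallest $\varepsilon\in(0,1]$ for which some $r\in(0,\varepsilon]$ satisfies*
$$\varepsilon^{-2}r^{-d}\le m,\qquad\varepsilon^{-2}r^{-d}\max_{\varepsilon\le s\le1}\min(1,Qs^d)\big(s^{-a}+(r/s^2)^q\big)\le N.\tag{6}$$
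*Then $R(m,N,Q)\approx\varepsilon_*^2$. For one query:*

*(a) If $d\ge p+2$, then $R(m,N,1)\asymp\min(m,N)^{-2/(2+d)}$.*

*(b) If $d<p+2$ and $\tau=d/(p+2)$, then*
$$R(m,N,1)\approx m^{-\frac2{2+d}}+\big(m^{1-\tau}N^\tau\big)^{-\frac2{2+d+d(1-\tau)}}+N^{-\frac2{2+d+\max(d,a)(1-\tau)}} .$$

*Proof.* Let $\varepsilon=4^{-J}$ and $r\le\varepsilon/128$. At scale $4^{-j}$, take a majority vote over $O(1+\min(j,J-j))$ repetitions of the test in Lemma 3. This makes both errors at most $\eta\,2^{-\min(j,J-j)}$. Use $O(\log(\varepsilon/r))$ further repetitions at the last scale. The result is a shareable sieve.

Any solution of (6) has $\log(1/r)\lesssim\log N$. Also, multiplying $\varepsilon$ and $r$ by $M\ge1$ divides both left sides of (6) by at least $M^2$, as is seen by rescaling $s$. Take $M$ to be a large constant times a large power of $\log N$.

For the upper bound, enlarge an optimal pair by the factor $M$. Then round $\varepsilon$ to $\mathcal S$ and reduce $r$ by a constant factor. This gives (1), so $R\lesssim M^2\varepsilon_*^2$. The bound is trivial if $M\varepsilon_*>1$.

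For the lower bound, take the largest $\varepsilon\in\mathcal S$ below $\varepsilon_*/(2M)$. For every $r\le\varepsilon$, one inequality in (6) fails by a factor of at least $M^2$. Up to constants, the maximum in (6) is attained in $\mathcal A$, because $\min(1,Qs^d)\asymp1$ for $s\ge\sigma$ and the other factor decreases in $s$. On $\mathcal A$ we have $\min(1,Qs^d)\asymp(s/\sigma)^d$. Lemma 4 and Theorem 2(c) now give $R\gtrsim\varepsilon_*^2/M^2$.

(a) Take $r=\varepsilon/128$. A minimum of two numbers is at most their geometric mean. So $s^d$ times the cost in Lemma 3 is
$$\lesssim s^{p/2}+\min\big\{(\varepsilon/s)^q\log(e/s),\ 1/\log(e/s)\big\}\le s^{p/2}+(\varepsilon/s)^{q/2}.$$
Including the repetitions, we get $\sum_ss^dc(s)\lesssim1$. Apply Theorems 1 and 2(a).

(b) Put $A=\max(d,a)<q$. Up to constants, (6) says
$$r^d\ge\frac{\varepsilon^{-2}}m,\qquad r^d\ge\frac{\varepsilon^{d-2-A}}N,\qquad r\le\varepsilon,\qquad r^{q-d}\le N\varepsilon^{2+2q-d}.$$
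Comparing each lower bound on $r$ with each upper bound gives
$$m\varepsilon^{2+d}\ge1,\quad m^{1-\tau}N^\tau\varepsilon^{2+d+d(1-\tau)}\ge1,\quad N\varepsilon^{2+d+A(1-\tau)}\ge1,\quad N\varepsilon^{2+A}\ge1 .$$
The third condition implies the fourth, since $A\tau\le d$. ∎

When $d<p+2$ and $N=O(m)$, the rate in (b) is polynomially slower than $m^{-2/(2+d)}$. So the threshold $d\ge p+2$ is exact, including its boundary. For every $d$, Theorem 2 shows that a fixed allocation needs $N/m\gtrsim m^{a/(2+d)}/\log m$ to attain the error-free rate.

### 5.2 FUNCTION REGRESSION

Let $\mathcal P$ be the 1-Lipschitz functions from $[0,1]$ to $[-1,1]$, with the $L_2$ distance. A measurement at a chosen point $x$ returns $P(x)$ plus standard Gaussian noise. Let $\mathcal C$ be the $\frac12$-Lipschitz functions bounded by $\frac12$.

All upper bounds in this section hold more generally for measurable $[-1,1]$-valued functions on any probability space $(\mathcal X,\lambda)$, with the same constants.

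**Bound on $c$:**

**Lemma 5.** *For $0<\eta'\le1/2$ and $s\in\mathcal S$, there is a test using $O_{\eta'}(s^{-2}\log(e/s))$ measurements with the following properties, where $\rho=\rho(P,P^*)$. If $\rho>s$, the unit passes with probability at most $\eta'$. For every $\rho$, it fails with probability at most*
$$C\log(1/\eta')\,\rho^2/s^2+s/8,$$
*where $C$ is absolute. A version whose actions depend on neither the query nor the outcomes uses $O_{\eta'}(s^{-2}\log^2(e/s))$ measurements.*

**Bound on $t$:**

**Lemma 6.** *Condition (A) holds with $t(s)\asymp s^{-2}\log(1/s)$.*

These two lemmas, proved in the appendix, match up to constants.

**Theorem 5.** *(Minimax Rates for Function Regression) For one query,*
$$R(m,N,1)\asymp m^{-2/(2+d)}+\begin{cases}N^{-2/(2+d)},&d>2,\\ (\log N)/\sqrt N,&d=2,\\ \sqrt{(\log N)/N},&d<2.\end{cases}$$
*One protocol attains this rate for all $d$ below any given bound $\bar d$. For fixed allocations,*
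$$R_{\rm fix}(m,N)\asymp m^{-2/(2+d)}+\big((\log N)/N\big)^{2/(4+d)}.$$
*For every $Q$, with $d_+=\max(d,2)$,*
$$R(m,N,Q)\approx m^{-2/(2+d)}+\min\Big\{\big(Q^{2/d_+}/N\big)^{2/(2+d_+)},\ N^{-2/(4+d)}\Big\}.$$

*Proof.* Use Lemma 5 with $\eta'=4^{-\bar d-3}K^{-\bar d}$, and let $r=\varepsilon/K$. A unit within distance $r$ fails some test with probability at most $2C\log(1/\eta')/K^2+1/6$. This is below $1/2$ for a large constant $K$, so the tests form a sieve for every $\varepsilon$.

For $Q=1$, Theorems 1 and 2(a,b) show that risk of order $\varepsilon^2$ requires, and is achieved with, order $\varepsilon^{-2-d}$ units and a budget of order
$$\varepsilon^{-2-d}\sum_{s\in\mathcal S,\ s\ge\varepsilon}s^{d-2}\log(e/s)\asymp\begin{cases}\varepsilon^{-2-d},&d>2,\\ \varepsilon^{-4}\log^2(e/\varepsilon),&d=2,\\ \varepsilon^{-4}\log(e/\varepsilon),&d<2.\end{cases}$$
Solving for $\varepsilon$ gives the first formula. Theorem 3 gives the adaptation.

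For a fixed allocation, reserve $\sum_sc(s)\asymp\varepsilon^{-2}\log(e/\varepsilon)$ measurements for each of $m_0\asymp\varepsilon^{-2-d}$ units. The last assertion of Theorem 2 matches this budget.

For general $Q$, use the shareable tests. Up to logarithms, the budgets in (1) and Theorem 2(b) both equal
$$\varepsilon^{-2-d}\max_{\varepsilon\le s\le1}\min(1,Qs^d)s^{-2}=\min\big\{Q^{2/d_+}\varepsilon^{-2-d_+},\ \varepsilon^{-4-d}\big\}.$$
Solving for $\varepsilon$ completes the proof. ∎

We record two further consequences.

(i) Take all measurements of the shareable tests in advance. This is a nonadaptive design with $n$ evaluations per curve and risk $\lesssim m^{-2/(2+d)}+\log^2(en)/n$ at every query satisfying Definition 1. Choosing the evaluation points thus already improves the term $n^{-2/3}$ of [19] and removes the smoothness assumption.

(ii) The exponents in Theorem 5 remain optimal if doubling is required at every point of the support. To see this, use the point masses at $P^*+s$ in (A), for which $t(s)=2s^{-2}$. The measure in Theorem 2 is then finitely supported, and (4) holds at each of its atoms.

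## 6 CONCLUSION

We determined how many measurements regression on curves and densities requires when the learner controls the measurement process. Above a critical intrinsic dimension, a bounded number per covariate gives the same pointwise rate as exact observation. As the number of queries grows, the cost rises at the rates given in Theorems 4 and 5.

Logarithmic gaps remain for many queries, and for densities with $d<p+2$. Our lower bounds for densities assume doubling only at the queries. Under doubling on the whole support the upper bounds still hold, but pooling samples across covariates may improve them.

## APPENDIX

### A. PROOF OF LEMMA 3

The difference $g=P-P^*$ is 2-Lipschitz, and both densities are at most $1+\sqrt p$. Put $h=s^2/(128r)\ge s$. We take three steps with independent samples, each failing with probability at most $1/9$.

First, a dyadic histogram with side $\asymp h$ and $O(h^{-q}\log(e/s))$ draws gives $\hat g$ with $\|\hat g-g\|_\infty\le h$. This follows from Bernstein's inequality and a union bound. If $h\ge1+\sqrt p$, take $\hat g=0$ without sampling. On $E=\{|\hat g|>h\}$ the signs of $g$ and $\hat g$ agree, and off $E$ we have $|g|\le2h$.

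Second, $u=\int_E|g|=\int_E\operatorname{sign}(\hat g)\,g$ is now a linear functional with a bounded integrand. Estimate it within $s/8$ using $O(s^{-2})$ draws.

Third, refine the grid to cells of side $\asymp s$, so that the cell average $\bar g$ satisfies $\|g-\bar g\|_\infty\le s/4$. Let $v=\int_{E^c}\bar g^2$. Two independent histograms, each based on $n$ draws, give unbiased estimates $\hat g_1,\hat g_2$ of $\bar g$. Their covariance operators have norm $O(1/n)$ and rank $O(s^{-p})$. Hence $\hat v=\int_{E^c}\hat g_1\hat g_2$ has mean $v$ and variance $\lesssim v/n+s^{-p}/n^2$. With $n=O(s^{-a})$, Chebyshev's inequality gives $|\hat v-v|\le v/4+s^2/128$.

Reject if $\hat u>s/4$ or $\hat v>s^2/32$. If $\|g\|_1\le r$, then $u\le r$ and $v\le2hr=s^2/64$, so we accept. If $\|g\|_1>s$, then either $u\ge s/2$, or $\int_{E^c}|\bar g|\ge s/4$ and hence $v\ge s^2/16$. In both cases we reject. This proves the first bound.

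For the second bound we use [9, Theorem 2]. It states that the $L_1$ distance from an unknown to a known distribution on $S$ symbols can be estimated with mean squared error $O(S/(n\log n))$ from a Poisson sample of mean size $n$, provided $\log n\asymp\log S$. Apply it on the fine grid, with $S\asymp s^{-p}$ and $n$ a large multiple of $s^{-q}/\log(e/s)$. For small $s$, it separates $\|\bar g\|_1\le s/128$ from $\|\bar g\|_1\ge3s/4$. The Poisson sample can be simulated from $2n$ draws except with probability $e^{-\Omega(n)}$. For $s$ bounded below, the first bound suffices. ∎

### B. PROOF OF LEMMA 4

Fix a nonzero 1-Lipschitz function $\varphi$ on $[0,1]^p$ that vanishes on the boundary and changes sign under $x_1\mapsto1-x_1$. Then $|\varphi|\le1/2$. For dyadic $h\le1/2$, divide $\Omega$ into $D=h^{-p}/2$ cubes of side $h$. Let $\varphi_b(x)=\varphi((x-x_b)/h)$ on the cube with corner $x_b$, and zero elsewhere. If all $|\theta_b|\le h$, then
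$$P_\theta=P^*+\sum_b\theta_b\varphi_b\in\mathcal P,\qquad\rho(P_\theta,P^*)=\frac\kappa D\sum_b|\theta_b|,\qquad\kappa=\|\varphi\|_1/2 .$$

**Condition (A).** Take $h\in[s/\kappa,2s/\kappa]$ and independent uniform signs $\theta_b=\pm s/\kappa$. The distance from $P^*$ is exactly $s$. After $u$ draws, the posterior mean of $\theta_b$ is $(s/\kappa)\tanh W_b$, where
$$W_b=\sum_{i\le u}\operatorname{artanh}\big(s\varphi_b(X_i)/\kappa\big).$$
Bound KL by $\chi^2$. The divergence of $P^*$ from the next predictive density is then $\lesssim s^{2+p}\sum_b\tanh^2W_b$, which is always $O(1)$.

Let $n=\lceil s^{-a}\rceil$. Under $P^*$, given the cell memberships, $W_b$ is a sum of $n_b$ independent symmetric terms of size $O(s)$, where $\sum_bn_b\le u$. By Hoeffding's inequality, $W_b^2\lesssim s^2n_b\log(1/s)$ for all $b$ and all $u\le n$, outside an event of probability $n^{-2}$. This event is independent of the seed. Off it, each step contributes $\lesssim s^{4+p}n\log(1/s)\lesssim\log(1/s)/n$. The chain rule for KL gives
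$$H_n^2\lesssim\frac{\log(1/s)}n\,\mathbb E_{P^*}T+\frac1n\,\mathbb P(T\ge1).$$
Now (3) and Markov's inequality prove (A).

**Condition (B).** Let $L=\lceil\log(1/s)\rceil$ and $\Lambda=\sum_{k=1}^L1/k$. Choose $h$ to be a power of two such that $z=12sL/(\kappa h)$ satisfies
$$r/4\le48sz\Lambda\le r/2 .$$
Then $z\le1/384$, $h\ge s$ and $h\asymp s^2L\Lambda/r$. If $h^{-q}\le s^{-a}$, the priors from (A) at $s$ and $4s$ already give the claimed $t(r,s)$. Assume therefore that $h^{-q}>s^{-a}$. It suffices to obtain confusability of order $h^{-q}$.

Let $\xi_0$ put mass $2z^2/k^2$ at $kh/L$ for $1\le|k|\le L$. Put its remaining mass, which exceeds $1/2$, at zero. Then
$$\kappa\,\mathbb E_{\xi_0}|\theta|=48sz\Lambda\in[r/4,r/2].$$

For $s'\in\{s,4s\}$, put $x=3s'L/(\kappa h)\le z$. Let $\ell_k$ be the Lagrange polynomials for the nodes $-L,\dots,L$, and let $w_k=(\ell_k(x)+\ell_k(-x))/2$. The product formula gives $w_0\in[0,1]$ and, for $k\ne0$,
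$$|w_k|=\frac{x^2}{k^2-x^2}\cdot\frac{\prod_{j=1}^L(j^2-x^2)}{(L+k)!\,(L-k)!}\le\frac{2z^2}{k^2}.$$
Consequently
$$\xi_{s'}=\xi_0+\tfrac14\big(\delta_{3s'/\kappa}+\delta_{-3s'/\kappa}\big)-\tfrac12\sum_kw_k\delta_{kh/L}$$
is a probability measure on $[-h,h]$. Interpolation is exact through degree $2L$, so its moments through that degree agree with those of $\xi_0$. Also $\kappa\,\mathbb E_{\xi_{s'}}|\theta|\in[1.5s',1.7s']$.

Draw the $\theta_b$ independently from one of these laws. Since $Dr/h\gtrsim s^2h^{-q}\ge s^{-p/2}$, Chernoff's bound places $\rho(P_\theta,P^*)$ in $[r/8,r]$ under $\xi_0$, and in $[s',2s']$ under $\xi_{s'}$. The exceptional probability is $\exp(-\Omega(s^{-p/2}))$. Our priors are these laws conditioned on the respective events.

Compare the unconditioned priors on $n=\lfloor h^{-q}\rfloor$ draws. The cell memberships and the draws outside $\Omega$ have a law that does not depend on $\theta$. Given them, the cells are independent. In a cell with $n_b$ draws, the rescaled positions have density
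$$\sum_{I\subset\{1,\dots,n_b\}}\mathbb E[\theta^{|I|}]\prod_{i\in I}\varphi(x_i).$$
The products are orthogonal. So the two densities have squared $L_2$ distance at most $4\sum_{k>L}\binom{n_b}kh^{2k}$. Since $\mathbb E\binom{n_b}k\le(nh^p)^k/k!$, its expectation is at most $4/L!$.

Summing over cells, the laws of the $n$ draws are within $2D/\sqrt{L!}$ in $L_1$. This and the conditioning errors are smaller than every power of $s$, whereas $n\le s^{-q}$. Thus $H_n^2\le\mathbb P(T\ge1)/n$ for the conditioned priors, and (3) gives $H^2\le6\,\mathbb E_\alpha T/n$. ∎

### C. PROOF OF LEMMA 5

Let $g=P-P^*$ and $K_1=8\log(1/\eta')$. For each dyadic $h\in(s/4,1]$, draw $M_h=\lceil K_1h^2/s^2\rceil$ independent points from $\lambda$. Measure each point $x$ in rounds of $n_h=100/h^2$ repetitions. After each round, average all outcomes so far at $x$ and subtract $P^*(x)$. Abandon the point if the result has absolute value below $h/2$.

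A point that survives $A=\lceil K_2\log(e/s)\rceil$ rounds raises an alarm. The unit fails if there is an alarm, or if the procedure would exceed $K_3s^{-2}\log(e/s)$ measurements. Shorter runs are padded to this length. We analyze the procedure without the cap, which can only add failures.

After $l$ rounds, the average is at least $h/4$ away from $g(x)$ with probability at most $2e^{-100l/32}\le4^{-l}$. So a point with $|g(x)|\ge h$ raises an alarm with probability at least $2/3$. If $\|g\|_2>s$, then, since $|g|\le2$,
$$\sum_hh^2\lambda(|g|\ge h)\ge\frac14\int_{|g|\ge s/2}g^2\,d\lambda\ge\frac{3s^2}{16}.$$
The probability of no alarm is thus at most $e^{-K_1/8}=\eta'$.

For the failure bound, call a point at level $h$ *bad* if $|g(x)|>h/4$. The expected number of bad points is at most
$$\frac{K_1+16}{s^2}\int\sum_{h<4|g(x)|}h^2\,d\lambda(x)\le C\log(1/\eta')\frac{\|g\|_2^2}{s^2}.$$

Condition on a choice of points none of which is bad. Each point then survives $l$ rounds with probability at most $4^{-l}$. There are $O(s^{-2})$ points, so for large $K_2$ an alarm has probability at most $s/16$.

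The numbers $U$ of rounds at the different points are independent, with $\mathbb Ee^U\le e^{C'}$ for an absolute constant $C'$. Put $\theta=s^2/1600$, so that $\theta n_h\le1$. Jensen's inequality gives $\mathbb Ee^{\theta n_hU}\le e^{C'\theta n_h}$. The total number $T$ of measurements therefore satisfies
$$\mathbb Ee^{\theta T}\le\exp\Big(C'\theta\sum_hM_hn_h\Big)\le(e/s)^{O(1)}.$$
For large $K_3$, Markov's inequality shows that the cap is exceeded with probability at most $s/16$.

For the nonadaptive version, take all $A$ rounds at all points in advance and omit the cap. This uses $A\sum_hM_hn_h\lesssim s^{-2}\log^2(e/s)$ measurements. ∎

### D. PROOF OF LEMMA 6

Subtracting $P^*$ from the outcomes, we may assume $P^*=0$. We construct alternatives at $\asymp\log(1/s)$ widths and show that a measurement is useful at only a bounded number of them.

For each dyadic $h\in[s^{0.9},s^{0.8}]$, divide $[0,1]$ into cells of length $h$. Independently in each cell, with probability $\pi_h=96s^2/h^2$, place a tent of slope $1/2$ and height $h/4$. Call this prior $\nu_h$. For small $s$ we have $\sum_h\pi_h\le1/2$. The squared norm has mean $2s^2$, and the expected number of tents is at least $s^{-0.4}$. So $\nu_h$ lies on shell $s$ except with probability $\exp(-\Omega(s^{-0.4}))$.

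Fix a strategy, and take all expectations under $P=0$. Let $K_h$ be the KL divergence of its transcript law under $\delta_0$ from that under $\nu_h$. We will prove
$$\sum_hK_h\lesssim s^2\,\mathbb ET.\tag{7}$$
Given (7), convexity shows that the average $\nu$ of the $\nu_h$ has $H^2(\delta_0,\nu)\lesssim s^2\,\mathbb ET/\log(1/s)$. Conditioning $\nu$ on the shell changes the transcript law by at most $\exp(-\Omega(s^{-0.4}))\,\mathbb P(T\ge1)$ in total variation. The lemma follows.

**Decomposition over cells.** Fix $h$. Let $L_b$ be the likelihood ratio for the presence of the tent in cell $b$, so that $\mathbb EL_b=1$. The likelihood ratio of $\nu_h$ is $\prod_b(1+\pi_h(L_b-1))$. Since $x-\log(1+x)\le\min(x^2,|x|)$ for $x\ge-1/2$,
$$K_h\le\sum_b\mathbb E\min\big\{\pi_h^2(L_b-1)^2,\ \pi_h|L_b-1|\big\}.\tag{8}$$

Let $T_b$ count the measurements in cell $b$. Let $L^{(u)}$ be the likelihood ratio from the first $\min(u,T_b)$ of them. It is a martingale for the filtration $\mathcal G_u$ that records the history just before the $(u+1)$-st outcome in the cell, or the whole history if there is no such outcome. Note that $\{T_b>u\}\in\mathcal G_u$. For $\gamma\ge1$, each factor of the likelihood ratio has conditional $\gamma$-th moment at most $e^{\gamma^2h^2/2}$.

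**A bound under optional stopping.** Put $n=h^{-2}$. We claim that for $0\le u\le n$,
$$\mathbb E\big[(L^{(u)})^2\,\mathbf 1\{T_b>u\}\big]\lesssim\Delta_u:=\mathbb E\min\big(1,T_b/(u+1)\big)^2.\tag{9}$$
For $j\ge0$, let $u_j=\lfloor u4^{-j}\rfloor$ and $Z_j=L^{(u_j)}/L^{(u_{j+1})}$, so that $L^{(u)}=\prod_jZ_j$. Since $u_{j+1}+1\ge(u+1)4^{-j-1}$, we have $\mathbb P(T_b>u_{j+1})\le16^{j+1}\Delta_u$. The ratio $Z_j$ has at most $4^{-j}n$ factors, so
$$\mathbb E\big[Z_j^{2^{j+2}}\,\big|\,\mathcal G_{u_{j+1}}\big]\le e^8 .$$
Hölder's inequality with exponents $2^{j+1}$ bounds the left side of (9) by
$$\prod_{j\ge0}\Big(\mathbb E\big[Z_j^{2^{j+2}}\mathbf 1\{T_b>u_{j+1}\}\big]\Big)^{2^{-j-1}}\le\prod_{j\ge0}\big(e^8\,16^{j+1}\Delta_u\big)^{2^{-j-1}}=256e^8\Delta_u .$$
This proves the claim.

On $\{T_b\le n\}$ we have $L_b=L^{(n)}$. Orthogonality of martingale increments and (9) give
$$\mathbb E(L^{(n)}-1)^2\lesssim h^2\sum_{u<n}\Delta_u\lesssim h^2\,\mathbb ET_b .$$
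On the complementary event, the martingale property and (9) give
$$\mathbb E\big[|L_b-1|\,\mathbf 1\{T_b>n\}\big]\le\mathbb E\big[(L^{(n)}+1)\,\mathbf 1\{T_b>n\}\big]\lesssim\mathbb E\min(1,h^2T_b)^2 .$$
Substituting both bounds into (8),
$$K_h\lesssim s^2\pi_h\,\mathbb ET+s^2\,\mathbb E\sum_bh^{-2}\min(1,h^2T_b)^2.\tag{10}$$

**Summation over widths.** For measurement $i$, let $y_{i,h}=h^2T_b$, where $b$ is the cell of length $h$ containing its location. The last sum in (10) equals
$$\sum_{i\le T}\min(y_{i,h},1/y_{i,h}).$$
Dyadic cells are nested, so doubling $h$ multiplies $y_{i,h}$ by at least 4. Hence $\sum_h\min(y_{i,h},1/y_{i,h})\le8/3$ for each $i$. Summing (10) over $h$ proves (7). ∎
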